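# Packing Disk Covers with Constant Overlap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-uniform sampling shows that an $L$-fold cover by disks contains a fractional packing of covers of value $\Omega(L)$. Yet for no value of $L$ need it contain even two disjoint covers. We show that a constant amount of sharing closes this gap. Every finite $L$-fold cover by disks in the plane, of arbitrary radii, contains $L$ covers such that each disk is used at most $C$ times, where $C$ is an absolute constant. We also show that linear shallow-cell complexity, which suffices for quasi-uniform sampling, does not suffice for this conclusion. There are abstract set systems of linear shallow-cell complexity and load at least $L$ in which any $L$ covers use some set $\Omega(\log\log L)$ times.

**Categories and Subject Descriptors:** F.2.2, geometrical problems and computations.

**General Terms:** Algorithms, Theory.

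**Keywords:** Set cover packing, cover decomposition, epsilon nets.

## 1. INTRODUCTION

Suppose that a family of sets covers a ground set many times over. The *depth* of a point is the number of sets containing it, and a point is *$L$-deep* if its depth is at least $L$. The *load* is the minimum depth over the ground set. How many covers can we extract from a family of load $L$?

For sensors with unit battery life, this asks how long a region can be monitored [3]. If sensors cannot be interrupted, we want disjoint covers. If they can be interrupted at will, we want a *fractional packing*: non-negative weights on covers such that the covers using any one set have total weight at most 1.

For translates of a convex polygon there are $\Omega(L)$ disjoint covers [11]. For disks, the two versions behave very differently. Varadarajan [18] introduced quasi-uniform sampling and obtained a fractional packing of value $L/2^{O(\log^* n)}$ for $n$ disks. Chan, Grant, Könemann and Sharpe [6] improved the sampling, and their result gives value $\Omega(L)$. In contrast, Pach and Pálvölgyi [17] refuted a long-standing conjecture by showing that no load guarantees two disjoint covers, even for unit disks. See [9] for a survey.

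A natural parameter interpolates between the two versions. The *overlap* of a list of covers is the largest number of them to which a single set belongs. Disjoint covers have overlap 1, while a fractional packing may correspond to a very long list with very large overlap. We ask how small the overlap can be in a list of $L$ covers.

For unit disks, a constant bound follows by cutting the plane into small squares and applying [10, Corollary 5] in each. This fails for arbitrary radii, since a disk may then meet many squares. Drawing $L$ independent covers from the distribution of [6], in the manner of [18, Section 5], gives overlap $O(\log n/\log\log n)$. Sampling controls only the expected use of each disk, and $n$ may be arbitrarily large compared with $L$.

### 1.1 Our Contribution

Our main result is that the overlap need not grow with either $n$ or $L$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every finite family $V$ of disks in the plane and every integer $L\ge1$, there are subfamilies $V_1,\dots,V_L$ such that each $V_i$ covers all $L$-deep points and each disk belongs to at most $C$ of them. They can be computed in expected polynomial time in the real RAM model.*

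The number of covers is optimal up to a constant factor, because a point of depth $L$ permits at most $CL$ covers with overlap $C$. By [17], some overlap is unavoidable.

The sampling results [6, 18] use only a bound on the number of shallow cells. For a subfamily $U$, let $U(p)$ be the set of its members that contain $p$. A family has *linear shallow-cell complexity* if, for every $U$ and $\ell$, there are at most $O(|U|\ell^{O(1)})$ distinct non-empty sets $U(p)$ of size at most $\ell$. Theorem 1 cannot be proved from this property alone.

**Theorem 2.** *Let $C,k,L$ be positive integers with $k\le L\le k^{1+2^{-C}}/(16C)$. There is a finite abstract set system of load at least $L$ such that:*

*(a) every subfamily $U$ has at most $\ell^2|U|$ distinct non-empty sets $U(p)$ of size at most $\ell$, for every $\ell$;*

*(b) every list of $k$ covers has overlap greater than $C$.*

Taking $k=L$ shows that overlap $\Omega(\log\log L)$ can be necessary, although these systems have fractional packings of value $\Omega(L)$ by [6].

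To prove Theorem 1, we arrange the disks in layers. Each layer has limited dependence, so the local lemma applies within it. In addition, the layers at least two above a disk appear, from inside that disk, as a constant number of nested chains. A point whose disks are spread over many layers is then handled by a greedy rule on these chains. A point whose disks are crowded into fewer layers is handled by random choices from shrinking lists.

### 1.2 Consequences for Set Cover Packing

**Corollary 3.** *Let $V$ be a finite family of disks in the plane, with load $L$ over some ground set.*

*(a) If each disk is taken $C$ times, the resulting family splits into $L$ covers.*

*(b) Unit-life sensors with these ranges can monitor the ground set for time $L/C$, with each sensor switched on at most $C$ times.*

*(c) There is a fixed list of $L$ covers that contains, for every assignment of non-negative weights with total $W$, a cover of weight at most $CW/L$.*

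*Proof.* For (a), distribute the copies among the $V_i$. For (b), run each $V_i$ for time $1/C$. For (c), average over $i$. ∎

In particular, the quasi-uniform distribution for disks can be taken to be uniform on a list of just $L$ covers.

**Organization of the Paper.** Section 2 collects our tools and disposes of very deep points. Section 3 constructs the layers, and Section 4 uses them to prove Theorem 1. Section 5 proves Theorem 2, and Section 6 lists open problems.

## 2. PRELIMINARIES

We work with $k$ colors and put $L=Mk$, where $M$ is a large absolute constant. We assume that $k$ is sufficiently large in terms of $M$. A point *sees* a color if it lies in a disk holding that color. Our goal is to give each disk $O(1)$ colors so that every $L$-deep point sees all $k$.

It suffices to consider a finite set $P$ with one point for each distinct set $V(p)$ of size at least $L$. After a perturbation that preserves these sets, the disks are closed and in general position, and no point of $P$ lies on a bounding circle.

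We use two known facts about a finite family $U$ of disks.

**(F1)** Join two disks if some point lies in these two and in no other member of $U$. The resulting graph is planar (see [14]).

**(F2)** There are $O(\ell|U|)$ distinct non-empty sets $U(p)$ of size at most $\ell$ [8, 13].

We also use the local lemma. Suppose that each bad event is determined by some of a collection of independent variables, has probability at most $\pi$, and shares variables with at most $D$ other events. If $e\pi(D+1)\le1$, then some outcome avoids all bad events. For polynomially many efficiently testable events, such an outcome can be found in expected polynomial time [15].

The following elimination order is standard; compare [1, 18]. Below, "the first $\ell$" means all of them if there are fewer than $\ell$.

**Lemma 4.** *For every $U\subseteq V$ and $\ell\ge2$, there is an order of $U$, called an $\ell$-order, in which each disk has fewer than $17\ell$ earlier neighbors. Here two disks are neighbors if both are among the first $\ell$ disks of $U(p)$ for some $p\in P$.*

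*Proof.* Consider the pairs contained in some $U(p)$ of size at most $\ell$. Sample each disk with probability $1/\ell$. Each such pair becomes an edge of the sample's graph in (F1) with probability at least $1/(e\ell^2)$. Hence there are at most $3e\ell|U|$ pairs, and some disk belongs to at most $6e\ell<17\ell$ of them. Put that disk last and recurse on the others. ∎

Polynomially deep points can be handled by combining the colorings of [1] with repeated recoloring, in the spirit of [5]. Put
$$\rho=68^{\lceil 68\ln k\rceil}=k^{O(1)}.$$

**Lemma 5.** *We can give each disk at most 33 colors so that every $\rho$-deep point of $P$ sees all $k$ colors.*

*Proof.* We recurse on triples $(U,T,\ell)$, starting with $(V,[k],\rho)$. The aim is that every point with $|U(p)|\ge\ell$ sees all colors of $T$. If $|T|\le33$, give all of $T$ to every disk of $U$.

Otherwise, greedily label the disks along an $\ell$-order with $17\ell$ labels, so that neighbors get different labels. Divide the labels into 34 groups of size $\ell/2$. This partitions $U$ into $U_1,\dots,U_{34}$. Divide $T$ into nearly equal parts $T_1,\dots,T_{34}$, and recurse on each $(U_i,T\setminus T_i,\ell/68)$.

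Suppose $|U(p)|\ge\ell$, and fix $i$. At least $\ell/2$ disks of $U(p)$ lie outside $U_i$. Thus $|U_j(p)|\ge\ell/68$ for some $j\ne i$, and the $j$th call makes $p$ see all of $T_i$.

Each call reduces $|T|$ to at most $(1-1/68)|T|$. The recursion therefore has depth at most $\lceil68\ln k\rceil$, and all divisions of $\ell$ are exact. Each disk follows only one branch. ∎

We apply Lemma 5 and delete the $\rho$-deep points from $P$. **From now on, every point of $P$ has depth between $L$ and $\rho$.**

## 3. LAYERING THE DISKS

### 3.1 Pieces

For a disk $u$ of radius $r$, let $s(u)$ be the power of two in $(r/2000,r/1000]$. The *pieces* of $u$ are its non-empty intersections $u\cap\sigma$ with the half-open dyadic squares $\sigma$ of side $s(u)$. A disk has at most $\kappa=O(1)$ pieces.

Fix $N=O(1)$ directions such that every direction is within $10^{-3}$ radians of one of them. Assign to $u\cap\sigma$ the one closest to the vector from the center of $\sigma$ to the center of $u$. If the centers coincide, choose arbitrarily.

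When discussing pieces of one direction, we choose coordinates in which that direction points down. We say that $q$ is *below* $p$ if
$$y(p)-y(q)\ge |x(p)-x(q)|/10.$$
This relation is transitive.

**Lemma 6.** *Let $u\cap\sigma$ be a piece whose direction points down, and let $p\in u$ be within $10s(u)$ of the center of $\sigma$. If $q$ is below $p$ and $|pq|\le10s(u)$, then $q\in u$.*

*Proof.* Let $u$ have center $o$ and radius $r$. The claim is immediate if $|po|\le r/2$. Otherwise, $o-p$ is within $\arcsin(1/50)+10^{-3}$ radians of the downward direction. Its angle with $q-p$ is therefore less than $86^\circ$. Since $|pq|\le r/100\le2|po|\cos86^\circ$, the law of cosines gives $|qo|\le|po|$. ∎

For $X\subseteq V$ and a direction $\theta$, let $A_X^\theta(p)$ be the set of pieces of direction $\theta$ that contain $p$ and belong to disks of $X$. A disk $v\in V\setminus X$ is *wild for $X$* if some piece of $v$, of direction $\theta$ say, contains 14 points of $P$ whose sets $A_X^\theta(p)$ are pairwise incomparable under inclusion.

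The next lemma is the geometric core of the proof. Its bound does not depend on $|V|$.

**Lemma 7.** *At most $O(\rho^4|X|)$ disks are wild for $X$.*

*Proof.* It suffices to count the disks that are wild through a piece of one fixed direction. For each of them, fix such a piece and its 14 points. We construct a small set $Y$ of auxiliary points and charge the wild disks to $Y$.

Say that a point $c\ne p,q$ is *between* $p$ and $q$ if both $\angle cpq$ and $\angle cqp$ are at most $15^\circ$. In that case $|pc|,|cq|\le|pq|$. A pair is *split* if some point of $Y$ is between its members.

*Step 1: the set $Y$.* For each $u\in X$, take a square grid of spacing $s(u)/100$ that avoids $P$. Add to $Y$ its $O(1)$ points within distance $s(u)$ of $u$. Then
$$p\in u\ \text{ and }\ |pq|\ge s(u)/2\quad\Longrightarrow\quad \{p,q\}\text{ is split}.\tag{1}$$
Indeed, the point of $pq$ at distance $s(u)/4$ from $p$ is within $s(u)/100$ of a grid point.

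Now let $p,q$ be two of the 14 points of a wild disk $v$. Fix pieces $u\cap\sigma$ and $u'\cap\sigma'$ witnessing their incomparability, where the first contains $p$ but not $q$, and the second contains $q$ but not $p$. If $q\in\sigma$ and $p\in\sigma'$, then $q\notin u$ and $p\notin u'$. In this case we *record* $\{u,u'\}$ and add the intersection points of the two circles to $Y$.

We claim that $\{p,q\}$ is then split. By Lemma 6, neither point is below the other. Consider the parallelogram with diagonal $pq$ and sides of slopes $\pm1/10$. By Lemma 6, its lower side at $p$ lies in $u$. The opposite side avoids $u$, because $q$ is below all its points. Similarly, the lower side at $q$ lies in $u'$ and the opposite side avoids $u'$. By the Poincaré–Miranda theorem, the two circles meet in the parallelogram. This meeting point is between $p$ and $q$, since $2\arctan(1/10)<15^\circ$.

Suppose that $h$ distinct pairs are recorded. Each wild disk records at most 91, so we can select $h/91$ pairs recorded by distinct wild disks. Sample each disk of $V$ with probability $1/\rho$. A selected pair *survives* if $u,v,u'$ are sampled and no other disk containing $p$ or $q$ is. This has probability $\Omega(\rho^{-3})$.

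Each surviving pair gives a path $u,v,u'$ in the planar graph of (F1). The middle vertices are distinct and lie outside $X$, so the surviving pairs form a simple planar graph on $X$. At most $3|X|$ pairs survive. Hence $h=O(\rho^3|X|)$, and
$$|Y|=O(\rho^3|X|).$$

*Step 2: each wild disk has three pairwise split points.* Suppose that five of its 14 points are pairwise unsplit, and let $d$ be their diameter. Take any two of the five, $p$ and $q$. By Step 1, after exchanging their names if necessary, the witnessing piece $u\cap\sigma$ has $p\in\sigma$ and $q\notin\sigma$.

One of the five points is at distance at least $d/2$ from $p$, so (1) gives $s(u)>d$. Thus $p$ and $q$ lie in different dyadic squares of side $s^*$, the least power of two exceeding $d$. This holds for every pair among the five. But a set of diameter $d$ meets at most four such squares, a contradiction.

The Ramsey number $R(3,5)$ is 14. Each wild disk $v$ therefore has a pairwise split triple $T_v$ in its chosen piece.

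At most $3\rho$ disks meet $T_v$. By Turán's theorem, we can retain a $1/(6\rho+1)$ fraction of the wild disks so that
$$T_v\cap v'=\emptyset\quad\text{for all distinct retained }v,v'.\tag{2}$$
It remains to show that $O(|Y|)$ disks are retained.

*Step 3: steep triples.* Suppose that two points $p,q\in T_v$ span a line making an angle greater than $30^\circ$ with the horizontal, and that $p$ is the higher one. Charge $v$ to a point $c\in Y$ between them. Then $c$ is below $p$, and $q$ is below $c$.

Suppose that $v'$ is also charged to $c$, with lower point $q'$. By symmetry, assume $|cq'|\le|cq|$. Then $q'$ is below $p$ and $|pq'|\le2|pq|\le3s(v)$. Lemma 6 gives $q'\in v$, contrary to (2). Thus at most $|Y|$ retained disks have steep triples.

*Step 4: flat triples.* Write $p\prec q$ if $x(q)-x(p)\ge|y(q)-y(p)|$. This relation is transitive, and $p\prec c\prec q$ implies $|pc|,|cq|\le|pq|$. For each remaining disk $v$, we can write $T_v=\{p_1,p_2,p_3\}$ with
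$$p_1\prec c_1\prec p_2\prec c_2\prec p_3,\qquad c_1,c_2\in Y.$$

Let $a$ and $b$ be the points of $Y$ nearest to $p_2$ subject to $a\prec p_2$ and $p_2\prec b$, respectively. By left-right symmetry, it suffices to count the disks with $|ap_2|\le|p_2b|$. Put $d=|p_2b|$. Then
$$d\le|ab|\le2d,\qquad d\le|p_2p_3|\le\sqrt2\,s(v).$$
Charge $v$ to the dyadic square containing $p_2$ whose side $s$ lies in $(d/20,d/10]$.

Suppose that $v$ and $v'$ are charged to the same square, and use primes for the points of $v'$. We have $s(v),s(v')\ge7s$ and $|p_2p_2'|\le\sqrt2\,s$. By (2) and Lemma 6, neither of $p_2,p_2'$ is below the other. We may assume $x(p_2)<x(p_2')$. There are two cases.

- **Case $x(p_1')\ge x(p_2)$.** The segment $p_1'p_2'$ is within $30^\circ$ of horizontal, so $|p_1'p_2|\le4s$. Again, neither of $p_1',p_2$ is below the other, and hence $p_2\prec p_1'$. It follows that $p_2\prec c_1'\prec p_2'$. Thus $|p_2c_1'|\le\sqrt2\,s<d$, contradicting the choice of $b$.

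- **Case $x(p_1')<x(p_2)$.** Since $|p_2p_3|\ge10s$, we also have $x(p_2')<x(p_3)$. The point of $p_1'p_2'$ with the same abscissa as $p_2$ lies in the chosen piece of $v'$ and is within $4s$ of $p_2$. By (2) and Lemma 6, $p_2$ is strictly higher than this point. Likewise, $p_2'$ lies strictly above the segment $p_2p_3$. The two segments therefore cross. This is impossible, because by (2) the radical axis of $v$ and $v'$ strictly separates them.

So each square is charged at most once. A charged square of side $s$ has two points $a,b\in Y$ within distance $20s$ of it, with $10s\le|ab|\le40s$.

We count these squares using a well-separated pair decomposition [4]. It consists of $O(|Y|)$ pairs $(A,B)$ of subsets of $Y$, each subset having diameter at most $\delta=\operatorname{dist}(A,B)$, such that any two distinct points of $Y$ lie on opposite sides of some pair. For a fixed pair, a charged square with $a,b$ on opposite sides has side $\Theta(\delta)$ and lies within $O(\delta)$ of a fixed point of $A$. There are $O(1)$ such dyadic squares. Hence $O(|Y|)$ squares are charged in all. ∎

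### 3.2 The Layers

**Lemma 8.** *There are families $V=X_0\supseteq X_1\supseteq\cdots$, eventually empty, and a number $\Delta=k^{O(1)}$, such that every disk $v$ of the layer $W_t=X_t\setminus X_{t+1}$ satisfies:*

*(i) $v$ belongs to at most $\Delta$ distinct sets $X_t(p)$ with $p\in P$;*

*(ii) $v$ is not wild for $X_{t+2}$.*

*Proof.* Let $F(X)$ consist of $X$ and the disks wild for $X$. By Lemma 7, $|F(X)|\le\Gamma|X|/2$ for some $\Gamma=O(\rho^4)$ with $\Gamma\ge2$. Let $G(X)$ consist of the disks of $X$ that belong to more than $\Delta$ distinct sets $X(p)$ with $p\in P$. By (F2), these distinct sets have total size $O(\rho^2|X|)$. A suitable $\Delta=O(\rho^2\Gamma)$ therefore gives $|G(X)|\le|X|/(2\Gamma)$. Both $F$ and $G$ are monotone under inclusion.

Start with $X_0=V$ and all other $X_t$ empty. While the assignment
$$X_t\leftarrow G(X_{t-1})\cup F(X_{t+1})$$
changes $X_t$ for some $t\ge1$, perform it. By monotonicity, the families only grow. The size bounds on $F$ and $G$ preserve the invariant $|X_t|\le|V|\Gamma^{-t}$, so the process terminates.

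At termination, $X_t\supseteq F(X_{t+1})\supseteq X_{t+1}$. A disk of $W_t$ lies in neither $G(X_t)$ nor $F(X_{t+2})$, which proves (i) and (ii). ∎

We call layers with larger indices *higher*.

## 4. COLORING THE LAYERS

Put $m=\lceil k^{1/4}\rceil$. A point $p\in P$ is *spread* if
$$\sum_t\min\{m,|W_t(p)|\}\ge L/2,$$
and *crowded* otherwise. We construct a separate coloring for each kind of point.

### 4.1 Spread Points

If the sets of colors missing at several points are nested, then a color from the smallest non-empty set helps all the unfinished points at once. This is the principle behind greedy algorithms for totally balanced matrices [12]. Lemma 8(ii) lets us use it here.

**Lemma 9.** *We can give each disk at most $26\kappa$ colors so that every spread point sees all $k$ colors.*

*Proof.* Fix an $m$-order of each layer, and put $g=17m\cdot26\kappa$. We give colors to pieces, and each disk inherits the colors of its pieces. We make a separate run for each direction $\theta$ and each parity of the layer index. A run colors the pieces of direction $\theta$ in the layers of that parity. It proceeds from high layers to low ones, following the $m$-order within each layer.

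Let $B_t(p)$ be the set of colors not given in this run to any piece that contains $p$ and belongs to a layer higher than $t$. All pieces colored in those layers belong to disks of $X_{t+2}$. Hence
$$A^\theta_{X_{t+2}}(p)\subseteq A^\theta_{X_{t+2}}(q)\quad\Longrightarrow\quad B_t(q)\subseteq B_t(p).$$

Consider a piece of direction $\theta$ of a disk $v\in W_t$, and the sets $B_t(p)$ for the points $p\in P$ in that piece. By Lemma 8(ii), no 14 of these sets are pairwise incomparable. Give the piece at most 26 colors by the following rules.

1. From each inclusion-minimal set among the non-empty ones, choose a color.
2. From each inclusion-minimal set among those of size greater than $g$, choose a color not given in this run to any earlier neighbor of $v$ in $W_t$.

The second choice is possible because those neighbors hold at most $g$ colors in total. Each piece takes part in only one run.

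Suppose that $p$ still misses a color at the end, and fix a run. Among the first $m$ disks of $W_t(p)$, let $\gamma_t$ count those whose piece containing $p$ has direction $\theta$.

If $|B_t(p)|>g$, Rule 2 gives these pieces $\gamma_t$ distinct colors of $B_t(p)$, since their disks are pairwise neighbors. Such layers contribute at most $k$ to the sum of the $\gamma_t$ over the run. If $|B_t(p)|\le g$ and $\gamma_t\ge1$, Rule 1 supplies at least one missing color. There are at most $g$ such layers, and they contribute at most $gm\le k$.

Summing over the $2N$ runs gives $\sum_t\min\{m,|W_t(p)|\}\le4Nk$. For $M>8N$, the point $p$ is not spread. ∎

### 4.2 Crowded Points

**Lemma 10.** *We can give each disk at most one color so that every crowded point sees all $k$ colors.*

*Proof.* We color in stages $j=1,\dots,J$, where $J=\lceil\log_2k\rceil+1$. Put $k_j=k2^{-j}$, so that $k_J<1$. In stage $j$, about a $1/(2j^2)$ fraction of the disks choose colors from lists of size $O(j^6k_j)$.

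Fix an $L$-order of $V$, and let $E(p)$ be the first $L$ disks of $V(p)$. Words such as "precede" and "suffix" refer to this order, which need not respect the layers.

*Step 1: test sets.* We approximate the sets $E(p)$ from inside, as is done with the Mnets of [16]. Lift each point $p=(x,y)$ to $\hat p=(x,y,x^2+y^2)$. A disk $u$ corresponds to a closed half-space $h_u$, with $p\in u$ if and only if $\hat p\in h_u$.

The cutting theorem [7] says that, given $\nu$ planes in $\mathbb R^3$ and $r\ge1$, any bounded set can be covered by $O(r^3)$ simplices, the interior of each meeting at most $\nu/r$ planes. For each disk $w$ and each stage $j$, apply it to the planes of the earlier neighbors of $w$. We obtain a cover $\Xi_j(w)$ of the lifted points by at most $cj^6$ simplices, each crossed by at most $L/(8j^2)$ of those planes. Here $c\ge1$ is an absolute constant.

For $\tau\in\Xi_j(w)$, define
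$$P(\tau)=\{p\in P:w\in E(p),\ \hat p\in\tau\},\qquad Q(\tau)=\{u\text{ preceding }w:\tau\subseteq h_u\}.$$
Discard $\tau$ if $P(\tau)$ is empty. For every $p\in P(\tau)$ we have $Q(\tau)\subseteq E(p)$. Moreover, $Q(\tau)$ omits at most $L/(8j^2)$ of the disks of $E(p)$ that precede $w$, since the plane of an omitted disk crosses $\tau$.

A *test set* is a suffix of some $Q(\tau)$. We claim:

> $(*)$ A disk $v\in W_t$ belongs to only $k^{O(1)}$ distinct sets $Q\cap X_t$, where $Q$ ranges over the test sets. Each has size at most $\rho$.

Indeed, such a set lies in one of the at most $\Delta$ sets $X_t(p)$ containing $v$. It is cut out of $X_t(p)$ by an interval of the order and by the requirement that $h_u$ contain the four vertices of a simplex. There are $O(\rho^2)$ choices for the interval, and $O(\rho^3)$ positions for each vertex in the arrangement of at most $\rho$ planes.

*Step 2: assigning stages.* Independently assign each disk to stage $j$ with probability $1/(2j^2)$, leaving it unassigned with the remaining probability. Call $Q\cap W_t$ a *block* of the test set $Q$ if it has at least $k^{1/5}$ disks.

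By Chernoff's bound, the probability that less than a $1/(4j^2)$ fraction of a given block is assigned to stage $j$ is at most $\exp(-k^{1/5}/(16J^2))$. By $(*)$, each such event shares variables with $k^{O(1)}$ others. The local lemma gives an assignment avoiding all these events. Fix it.

*Step 3: lists.* Let $B_j(p)$ be the set of colors that $p$ does not see after stages $1,\dots,j$ of the present coloring. In particular, $B_0(p)=[k]$. For $\tau\in\Xi_j(w)$, put
$$B_j(\tau)=\bigcup_{p\in P(\tau)}B_j(p).$$
Every disk $w$, whatever its stage, has the lists $\Lambda_1(w)=[k]$ and
$$\Lambda_{j+1}(w)=\bigcup\{B_j(\tau):\tau\in\Xi_j(w),\ |B_j(\tau)|\le k_j\}.$$
The lists $\Lambda_j$ are determined before stage $j$ begins. They satisfy $|\Lambda_j(w)|\le\lambda_jk_j$, where $\lambda_j=2cj^6$. Also, $\Lambda_{J+1}(w)=\emptyset$.

In stage $j$, each disk $u$ assigned to that stage picks one color from $\Lambda_j(u)$, unless this list is empty.

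*Step 4: picking the colors.* For a test set $Q$, let $R_j(Q)$ be the set of colors that lie in $\Lambda_j(u)$ for every $u\in Q$, but are picked in stage $j$ by no disk of $Q$. We show that the picks can be made so that:

> $(**)$ If a test set $Q$ has at least $L/(10j^2)$ disks in some collection of at most $L/m$ layers, then $|R_j(Q)|\le k_j$.

Make the picks of stage $j$ layer by layer, from high to low. In layer $t$, let the disks of this stage pick independently and uniformly from their lists.

Consider a set $Z=Q\cap X_t$ for which $Q\cap W_t$ is a block, and let $b$ be the number of stage-$j$ disks in that block. Let $S$ consist of the colors common to the lists $\Lambda_j(u)$, $u\in Z$, that have not been picked in this stage by $Z\cap X_{t+1}$. The bad event for $Z$ is that the block picks fewer than $b/(2\lambda_j)$ distinct colors of $S$ and leaves more than $k_j$ of them unpicked.

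Expose the $b$ picks one at a time. Call a pick successful if it takes a new color of $S$, or if at most $k_j$ colors of $S$ were left before it. Conditioned on the past, each pick succeeds with probability at least $1/\lambda_j$. In the bad event there are fewer than $b/(2\lambda_j)$ successes. Its probability is therefore at most
$$\exp(-b/(8\lambda_j))\le\exp(-\Omega(k^{1/5}/J^8)).$$
By $(*)$ and the local lemma, we can avoid all bad events of this layer. We do so and continue to the next layer.

Now suppose that $Q$ violates $(**)$. The total size of its blocks is at least
$$\frac{L}{10j^2}-\frac Lm\,k^{1/5}\ge\frac{L}{20j^2}.$$
Thus they contain at least $L/(80j^4)$ disks of stage $j$.

For each block, the colors of $R_j(Q)$ lie in $S$ and remain unpicked, and there are more than $k_j$ of them. Since its bad event was avoided, the block picks at least $b/(2\lambda_j)$ colors of $S$. Different blocks contribute different colors, and all these colors lie in the list of any disk from the highest layer meeting $Q$. Consequently,
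$$\frac{L}{160j^4\lambda_j}\le\lambda_jk_j,\qquad\text{that is,}\qquad M\le640c^2j^{16}2^{-j}.$$
The right side is bounded over all $j$. Choosing $M$ above this bound proves $(**)$.

*Step 5: the lists contain the missing colors.* Put $a_j=\frac L4\sum_{i=1}^j i^{-2}$, with $a_0=0$. Let $H$ be a union of at most $L/m$ layers. We prove by induction on $j=0,\dots,J$ that, for all $p\in P$ and $w\in E(p)$:

> If at least $a_j$ disks of $E(p)\cap H$ precede $w$, then $B_j(p)\subseteq\Lambda_{j+1}(w)$.

This is trivial for $j=0$. For $j\ge1$, choose $\tau\in\Xi_j(w)$ with $p\in P(\tau)$. Then
$$|Q(\tau)\cap H|\ge a_j-\frac{L}{8j^2}=a_{j-1}+\frac{L}{8j^2}.$$
Remove from $Q(\tau)$ the shortest prefix containing $\lceil a_{j-1}\rceil$ disks of $H$. The remaining test set $Q$ has at least $L/(10j^2)$ disks in $H$.

Let $q\in P(\tau)$ and $u\in Q$. Since $Q(\tau)\subseteq E(q)$, the induction hypothesis applies to $q$ and $u$. It gives $B_j(q)\subseteq B_{j-1}(q)\subseteq\Lambda_j(u)$. Also, no color picked by $u$ in stage $j$ lies in $B_j(q)$, because $q\in u$. Hence $B_j(\tau)\subseteq R_j(Q)$.

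By $(**)$, $|B_j(\tau)|\le k_j$. Therefore $B_j(p)\subseteq B_j(\tau)\subseteq\Lambda_{j+1}(w)$, completing the induction.

Finally, let $p$ be crowded. Let $H$ be the union of the layers that contain at least $m$ disks of $E(p)$. There are at most $L/m$ of them. Since $p$ is crowded, the other layers contain fewer than $L/2$ disks of $E(p)$. The last disk $w$ of $E(p)$ is thus preceded by at least $L/2-1\ge a_J$ disks of $E(p)\cap H$. It follows that $B_J(p)\subseteq\Lambda_{J+1}(w)=\emptyset$. ∎

### 4.3 Proof of Theorem 1

Give each disk all the colors that it receives in Lemmas 5, 9 and 10. The color classes are $k$ covers of the $Mk$-deep points, with overlap at most $34+26\kappa$. This holds for all $k\ge k_0$, where $M$ and $k_0$ are absolute integer constants.

For arbitrary $L$, put $k=\lfloor L/M\rfloor$. If $k<k_0$, use $V$ itself $L$ times. Otherwise, repeat each of the $k$ covers $2M$ times and keep $L$ of the resulting covers. In both cases the overlap is bounded by an absolute constant.

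For the running time, let $n=|V|$. We may assume $L\le n$, and we have $|P|=O(n^2)$. The orders and cuttings can be computed in polynomial time. Wildness can be tested by examining all 14-tuples of points, and the process in Lemma 8 makes $O(n)$ updates. There are polynomially many test sets, and each bad event can be checked in polynomial time. The algorithm of [15] therefore implements every use of the local lemma. ∎

## 5. A LOWER BOUND FOR SET SYSTEMS

We now prove Theorem 2. We describe an adversary who presents sets one at a time to a player. The player immediately gives each set at most $C$ of the $k$ colors. We then turn the game tree into a set system. The recursive hypergraphs in [17] can be viewed as a two-color instance of this last step.

Put $n_1=k$ and $n_{C+2}=0$, and let
$$n_{a+1}=\left\lfloor\frac{n_a^2}{8CL}\right\rfloor\qquad(1\le a\le C).$$
Then $n_{a+1}\le n_a/8$. With $D=16CL$, the hypothesis gives $D(k/D)^{2^C}\ge1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, induction yields $n_a\ge D(k/D)^{2^{a-1}}\ge1$ for all $a\le C+1$.

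**The adversary.** The adversary maintains nested families $O_1\subseteq\dots\subseteq O_{C+1}$ of presented sets, and disjoint pools $I_1,\dots,I_{C+1}$ of colors. The invariant is that no member of $O_a$ holds a color of $I_a$.

To *reset above $a$*, do the following for $b=a+1,\dots,C+1$ in order: put $O_b=O_a$, discard the contents of $I_b$, and move $n_b$ colors from $I_{b-1}$ to $I_b$. Initially $O_1=\emptyset$ and $I_1=[k]$, and we reset above 1.

Play proceeds in rounds. Each newly presented set avoids the colors of at least one of the $C+1$ pools. The least index of such a pool is its *type*. Let $N_b$ be the family of sets presented so far in the current round that have type at least $b$. The round ends as soon as it contains $n_a$ sets of some type $a$. The adversary then takes three steps:

1. Add $N_a$ to $O_a$.
2. Delete from $I_a$ all colors held by members of $N_a$.
3. If $|O_a|\ge L$, stop and output $O_a$. Otherwise, reset above $a$.

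These steps preserve the invariant. The vector $(|O_1|,\dots,|O_{C+1}|)$ increases lexicographically in each round, so the game is finite.

We check that no pool runs out. A freshly filled pool $I_a$ has $n_a$ colors and passes on $n_{a+1}$ at once. Before it is next refilled, at most $\lceil L/n_a\rceil\le2L/n_a$ rounds end with type $a$. In each of them, only the sets of type greater than $a$ can remove its colors in Step 2, and there are at most $2n_{a+1}$ such sets. Including the reset, a round costs at most $3Cn_{a+1}$ colors. The total loss is at most
$$n_{a+1}+\frac{6CLn_{a+1}}{n_a}\le\frac{7CLn_{a+1}}{n_a}\le\frac78n_a.$$
Hence the output consists of at least $L$ sets, all of which avoid some common color.

**The set system.** Fix the adversary's arbitrary choices, and form the tree of all plays. Create a set for each node at which a set is presented, and a ground element for each leaf. The element belongs to exactly the sets output at that leaf. The load is at least $L$.

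A list of $k$ subfamilies with overlap at most $C$ gives each set at most $C$ colors, and so determines a play. The element at its leaf misses a color. Thus one of the subfamilies is not a cover, which proves (b).

For (b), observe that after a round each family $O_b$ is one of the families from the start of that round, possibly enlarged by $N_a$. It follows that the part of the output presented before any given round is one of the families $O_b$ at the start of that round.

Now fix $U$ and a non-empty set $U(p)$ of size at most $\ell$. Let $v$ be its last presented member. Then, for some $a$,
$$U(p)=\{v\}\cup(O_a\cap U)\cup(N_a\cap U),$$
where $O_a$ and $N_a$ are taken just before $v$ was presented. At that moment the families $O_b$ form a chain, and so do the families $N_b$. Therefore $U(p)$ is determined by $v$ and the two sizes $|O_a\cap U|,|N_a\cap U|\in\{0,\dots,\ell-1\}$. There are at most $\ell^2|U|$ possibilities. ∎

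## 6. CONCLUSIONS

For disks, a fractional packing of value $\Omega(L)$ can be chosen with all weights being multiples of one absolute constant $1/C$. For general set systems of linear shallow-cell complexity, this is false.

Our constant is very large. It would be interesting to determine the least overlap that permits $\Omega(L)$ disk covers. By [17], it is at least 2.

Lemma 7 uses the Euclidean geometry of disks, and we have not proved Theorem 1 for pseudo-disks, for half-spaces in $\mathbb R^3$, or for hitting disks by points. Theorem 2 shows that any such extension must use more than a count of shallow cells. We also do not know whether overlap $O(\log\log L)$ always suffices under linear shallow-cell complexity.

## 7. REFERENCES

[1] G. Aloupis, J. Cardinal, S. Collette, S. Langerman, and S. Smorodinsky. Coloring geometric range spaces. *Discrete Comput. Geom.*, 41:348–362, 2009.

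[2] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott. Cover-decomposition and polychromatic numbers. arXiv:1009.6144. (See this paper and [17] for earlier uses of the local lemma in cover decomposition.)

[3] A. L. Buchsbaum, A. Efrat, S. Jain, S. Venkatasubramanian, and K. Yi. Restricted strip covering and the sensor cover problem. In *Proc. SODA*, pages 1056–1063, 2007.

[4] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 42:67–90, 1995.

[5] J. Cardinal, K. Knauer, P. Micek, and T. Ueckerdt. Making octants colorful and related covering decomposition problems. In *Proc. SODA*, 2014. arXiv:1307.2705.

[6] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proc. SODA*, pages 1576–1585, 2012.

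[7] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.

[8] K. L. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[9] G. Damásdi, B. Keszegh, J. Pach, D. Pálvölgyi, and G. Tóth. Coloring geometric hypergraphs: a survey. arXiv:2512.09509, 2025.

[10] G. Damásdi and D. Pálvölgyi. Realizing an $m$-uniform four-chromatic hypergraph with disks. arXiv:2011.12187, 2020.

[11] M. Gibson and K. Varadarajan. Optimally decomposing coverings with translates of a convex polygon. *Discrete Comput. Geom.*, 46:313–333, 2011.

[12] A. J. Hoffman, A. W. J. Kolen, and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods*, 6:721–730, 1985.

[13] K. Kedem, R. Livne, J. Pach, and M. Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete Comput. Geom.*, 1:59–71, 1986.

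[14] B. Keszegh. Coloring intersection hypergraphs of pseudo-disks. arXiv:1711.05473, 2017.

[15] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 57(2), 2010.

[16] N. H. Mustafa and S. Ray. $\varepsilon$-Mnets: hitting geometric set systems with subsets. *Discrete Comput. Geom.*, 57:625–640, 2017.

[17] J. Pach and D. Pálvölgyi. Unsplittable coverings in the plane. *Adv. Math.*, 302:433–457, 2016.

[18] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proc. STOC*, pages 641–648, 2010.
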